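# ONE CONFIDENCE SET WITH ASYMPTOTICALLY MINIMAL HÖLDER DIAMETERS IN ALL $L_p$-NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the white noise model, Dümbgen (1998) constructed a confidence set any two of whose members are $O((\log n/n)^{\beta/(2\beta+1)})$ apart on an interval where their difference is $\beta$-Hölder, provided the interval has length at least $(\log n/n)^{1/(2\beta+1)}$. We determine the best bound of this type that is uniform in the position of the interval, including its constant, for every $L_p$-norm with $1\le p\le\infty$. For $p=\infty$ we assume that the length equals one or stays away from one. A single confidence set attains all these bounds, for all Hölder classes and all data. No confidence set that has coverage above $1/2$ for every integrable signal does asymptotically better, even if it is tailored to one class, norm and length. For finite $p$ the logarithm disappears on long intervals, and the constant is the value of a coupling problem for two Brownian motions.

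## 1. Introduction

Let $V_n=F+n^{-1/2}W$ be observed on $[0,1]$, where $W$ is standard Brownian motion and $F(t)=\int_0^tf$ with unknown $f\in L_1[0,1]$. By a $(1-\alpha)$-*confidence set* we mean a map $V\mapsto\mathcal C_n(V)\subset L_1[0,1]$ with Borel graph such that $\mathbb P_f\{f\in\mathcal C_n(V_n)\}\ge1-\alpha$ for every $f\in L_1[0,1]$. Such a set is necessarily large. It is useful if members that differ by a smooth function are close to each other.

Write $\beta=k+\gamma$ with an integer $k\ge0$ and $0<\gamma\le1$. Let $\mathcal F_{(\beta,L)}(I)$ consist of the functions $h$ with $|h^{(k)}(x)-h^{(k)}(y)|\le L|x-y|^\gamma$ on the interval $I$. Put $\|h\|_{p,I}:=(|I|^{-1}\int_I|h|^p)^{1/p}$, with the supremum norm for $p=\infty$. The *Hölder diameter* of $\mathcal C\subset L_1[0,1]$ is
$$\Delta(\mathcal C\mid\beta,L,p,\ell):=\sup\bigl\{\|f-g\|_{p,I}:\ f,g\in\mathcal C,\ I\subset[0,1],\ |I|=\ell,\ f-g\in\mathcal F_{(\beta,L)}(I)\bigr\}.$$

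Let $\rho_n:=\log(n)/n$. Dümbgen (1998) inverted the test based on
$$S_0(w):=\iint_{0<t-s\le\delta}\exp\Bigl(\frac{(w(t)-w(s))^2}{2(t-s)}\Bigr)\,ds\,dt .$$
By his Theorem 1.1, the resulting set satisfies $\Delta(\cdot\mid\beta,L,\infty,\ell_n)\le R(\beta,L)\rho_n^{\beta/(2\beta+1)}$ for all data and large $n$, whenever $\ell_n\ge\rho_n^{1/(2\beta+1)}$. The constant $R(\beta,L)$ is unspecified. We ask how small $\Delta$ can be, and whether one set is best for all $(\beta,L,p,\ell_n)$ at once.

Our statistic is also an average of exponentials. Besides the size of the local residuals, it checks how often each local pattern occurs. Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. For continuous $w$ define, by partial integration,
$$x(w;t,s):=\Bigl(s^{-1/2}\int_t^{t+s}e_m\bigl((y-t)/s\bigr)\,dw(y)\Bigr)_{m\ge0}.$$
The coordinate $m=0$ is the standardized increment used in $S_0$. For $w=W$ the sequence is distributed as a sequence $\xi$ of independent standard normal variables. We write $|x|_m^2:=x_0^2+\dots+x_m^2$.

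Consider the triples $(v,m,\lambda)$, where $m\ge0$ is an integer, $\lambda\in[0,1)$ is rational, and $v=\max(-b,\min(P,b))$ for an integer $b\ge0$ and a rational polynomial $P$ in finitely many coordinates. Enumerate them by $\nu=1,2,\dots$. For integers $K\ge0$ put
$$\phi_{\nu K}(x):=v(x)+\tfrac\lambda2\,(|x|_m^2-K)^+,\qquad\Lambda_{\nu K}:=\log\mathbb E\exp\phi_{\nu K}(\xi),$$
and define
$$S(w):=\sum\frac{2^{-j}+1\{i=0\text{ or }i+N+1=2^j\}}{2^\nu(K+1)^2j^2N^2}\,\exp\Bigl(2^j\!\int_{i2^{-j}}^{(i+N)2^{-j}}\!\phi_{\nu K}\bigl(x(w;t,2^{-j})\bigr)\,dt-N\Lambda_{\nu K}\Bigr).$$
The sum runs over all integers $\nu,j,N\ge1$ and $K,i\ge0$ with $i+N+1\le2^j$.

For $w=W$, the integral term is an average, over an offset in $[0,2^{-j}]$, of sums of $N$ independent copies of $\phi_{\nu K}(\xi)$. By Jensen's inequality each exponential has mean at most one, so $\mathbb ES(W)\le3(\pi^2/6)^3<14$. The $(1-\alpha)$-quantile $c_*(\alpha)$ of $S(W)$ is therefore finite, and
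$$\mathcal C_n^*(V):=\{f\in L_1[0,1]:S(n^{1/2}(V-F))\le c_*(\alpha)\}$$
is a $(1-\alpha)$-confidence set for every $n$. It depends on $n$ and $\alpha$ only.

**THEOREM 1.1.** *Let $\beta,L>0$, $1\le p\le\infty$ and $\rho_n^{1/(2\beta+1)}\le\ell_n\le1$. If $p\le2$, suppose that $\ell_nn^{1/(2\beta+1)}/\log n$ converges in $[0,\infty]$, as it always does along subsequences. If $p=\infty$, suppose that $\limsup\ell_n<1$ or $\ell_n\equiv1$. Let $D_n$ be given by* (5) *below.*

(a) *For every $\alpha\in(0,1)$,*
$$\sup_V\Delta(\mathcal C_n^*(V)\mid\beta,L,p,\ell_n)\le(1+o(1))D_n .$$

(b) *Let $\alpha<1/2$, and let $\mathcal C_n$ be arbitrary $(1-\alpha)$-confidence sets, which may depend on $(\beta,L,p,\ell_n)$. Then for every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \sup_f\ \mathbb P_f\bigl\{\Delta(\mathcal C_n(V_n)\mid\beta,L,p,\ell_n)>(1-\varepsilon)D_n\bigr\}\ge1-2\alpha .$$

We single out three cases. For $p=\infty$ and $\ell_n=\rho_n^{1/(2\beta+1)}$,
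$$D_n\sim R_*\rho_n^{\beta/(2\beta+1)},\qquad R_*:=\sup\Bigl\{\|h\|_{\infty,[0,1]}:h\in\mathcal F_{(\beta,L)}[0,1],\ \int_0^1h^2\le\frac8{2\beta+1}\Bigr\}.\tag{1}$$
The supremum-norm diameter is nonincreasing in $\ell$. Thus Dümbgen's theorem holds for $\mathcal C_n^*$ with any $R>R_*$, and for $\alpha<1/2$ it holds for no confidence set with $R<R_*$. On the whole unit interval,
$$D_n\sim\omega^\circ L^{1/(2\beta+1)}\bigl(8\rho_n/(2\beta+1)\bigr)^{\beta/(2\beta+1)}\qquad(p=\infty),\tag{2}$$
$$D_n\sim\theta_p(0)^{1/p}L^{1/(2\beta+1)}n^{-\beta/(2\beta+1)}\qquad(p<\infty).\tag{3}$$
Here $\omega^\circ$ is an optimal recovery constant. The number $\theta_p(0)$ is the largest $p$th moment of a stationary Hölder process that is the difference of two white noises.

As a consequence, the ordinary $L_p$-diameter of $\mathcal C_n^*\cap\mathcal F_{(\beta,L)}[0,1]$ is asymptotically bounded by (2) or (3) with $2L$ in place of $L$. For $p<\infty$ this is the minimax rate of estimation, without a logarithmic factor. For $p=\infty$ it is exactly twice the asymptotic minimax risk, which Korostelev (1993) and Donoho (1994) determined for one given class.

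Earlier sharp results for multiscale procedures concern the supremum norm or isolated bumps. Dümbgen and Spokoiny (2001) attain the exact testing constant of Lepski and Tsybakov (2000) with a kernel that depends on $\beta$. See Datta and Sen (2018) for higher dimensions and Dümbgen (2003) for bands under shape restrictions. Chan and Walther (2013) show that a discrete version of $S_0$ loses a factor $\sqrt2$ on small scales and that reweighting the scales repairs this.

Davies, Kovac and Meise (2009) develop the idea of one region that serves many models. The multiresolution constraints that go back to Nemirovski yield $L_p$-rates up to logarithmic factors; see Grasmair, Li and Munk (2018). Mies (2026) uses Besov–Orlicz norms to detect many weak local deviations, and the quadratic part of $\phi_{\nu K}$ has a similar purpose. Schmidt-Hieber (2013) gives a point estimator that is rate optimal in all $L_p$-norms. We are not aware of earlier work that identifies the optimal Hölder diameter for $p<\infty$, even for one class, or that attains these optima simultaneously.

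Testing pattern frequencies by relative entropy is an idea of Hoeffding (1965), and the critical role of windows of logarithmic length is familiar from Erdős and Rényi (1970). Song (2026) relates sums of dependent Gaussian vectors to Minkowski sums of large sets. Our description of (3) is in the same spirit.

Section 2 defines $D_n$ and describes its dependence on $p$ and $\ell_n$. The proofs are in Section 3.

## 2. The optimal diameter

We use the units
$$M_n:=(nL^2)^{1/(2\beta+1)},\qquad\sigma_n:=(M_n/n)^{1/2},\qquad T_n:=\ell_nM_n,\qquad H_n:=\log M_n .$$
The substitutions
$$f\mapsto\sigma_n^{-1}f(\cdot/M_n),\qquad V\mapsto(nM_n)^{1/2}V(\cdot/M_n)\tag{4}$$
lead to a model on $[0,M_n]$ with noise level one, Hölder constant one and intervals of length $T_n$. From now on $\mathcal F:=\mathcal F_{(\beta,1)}$. Two members of a confidence set can differ by a tall bump or by moderate oscillations spread over the interval. Each possibility has its own extremal problem.

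*Bumps.* Let
$$\omega_p(T,E):=\sup\Bigl\{\|h\|_{L_p[0,T]}:h\in\mathcal F[0,T],\ \int_0^Th^2\le E\Bigr\},$$
where the norm is not normalized. For $p>2$, let $\omega_p^+$ be the supremum of $\|h\|_{L_p}$ over all $h\in\mathcal F[0,\infty)$ with bounded support and $\int h^2\le1$. Let $\omega^\circ$ be the corresponding supremum of $\|h\|_{L_\infty}$ over $\mathcal F(\mathbb R)$. For $\beta\le1$, the inequality $|h(t)|\ge(|h(t_0)|-|t-t_0|^\beta)^+$ identifies the extremal functions and gives
$$\omega^\circ=\Bigl(\frac{(\beta+1)(2\beta+1)}{4\beta^2}\Bigr)^{\beta/(2\beta+1)},\qquad\omega_\infty^+=2^{\beta/(2\beta+1)}\omega^\circ .$$

*Oscillations.* For a continuous process $B$ on $[0,s]$, let $\mathcal K(B)$ be the Kullback–Leibler divergence of its law from Wiener measure. Let $u\ge0$, and let $h$ be a stationary process with paths in $\mathcal F(\mathbb R)$. We call $h$ *$u$-admissible* if, for arbitrarily large $s$, it can be realized together with processes $B,B'$ on $[0,s]$ such that
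$$B(t)-B'(t)=\int_0^th,\qquad\mathcal K(B)+\mathcal K(B')\le2us .$$
For $u=0$ both processes are Brownian motions. Their dependence is unrestricted. Define
$$\theta_p(u):=\sup\{\mathbb E|h(0)|^p:h\text{ is }u\text{-admissible}\}.$$
Put $q:=(\beta+1/p)/(2\beta+1)$ and, for finite $p$, $\kappa:=pq$. Then $\kappa>1$ if and only if $p>2$.

**PROPOSITION 2.1.** (a) *$0<\theta_p(0)<\infty$ for $p<\infty$, and $\theta_p(u)<\infty$ for $p\le2$ and $u<\infty$.*

(b) *$\theta_2(u)\ge\theta_2(u')+8(u-u')$ for $0\le u'\le u$.*

(c) *For $2<p\le\infty$ we have $0<\omega_p^+<\infty$, and $\omega_p(T,E)/E^q\to\omega_p^+$ as $T^{2\beta+1}/E\to\infty$.*

For $p\le2$ let $u:=\lim H_n/T_n$. The quantity in Theorem 1.1 is
$$D_n:=\sigma_nr_n,\qquad r_n:=\begin{cases}\theta_p(u)^{1/p},&p\le2,\ u<\infty,\\[2pt](8H_n/T_n)^{1/2},&p\le2,\ u=\infty,\\[2pt]\bigl(\theta_p(0)+\omega_p(T_n,8H_n)^p/T_n\bigr)^{1/p},&2<p<\infty,\\[2pt]\omega_\infty(T_n,8H_n),&p=\infty,\ \limsup\ell_n<1,\\[2pt]\omega^\circ(8H_n)^{\beta/(2\beta+1)},&p=\infty,\ \ell_n\equiv1.\end{cases}\tag{5}$$
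Formulas (1)–(3) follow by rescaling and from Proposition 2.1(c). For finite $p$, the optimal diameter is of order $n^{-\beta/(2\beta+1)}$ precisely when $\ell_n$ is at least of order
$$n^{-1/(2\beta+1)}(\log n)^{\max(1,\kappa)} .$$
At this critical length, the contributions of a bump and of the oscillations add up if $p>2$. If $p\le2$, the worst interval is instead described by noise that is atypical throughout, with relative entropy $u$ per unit length.

## 3. Proofs

We drop the index $n$ from $M_n,T_n,H_n$, and we call $\int_Jh^2$ the *energy* of $h$ on $J$. The letters $C,c$ denote positive constants that do not depend on $n$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1/3]$ and $\chi(1-t)=1-\chi(t)$. The *cutoff on* $J=[t_0,t_0+b]$ is the function $a(t):=\chi((t-t_0)/b)$.

**LEMMA 3.1.** *Let $h\in\mathcal F(I)$, let $J\subset I$ be a compact interval of length $b$, and let $0\le i\le k$. The following hold with $C=C(\beta)$.*

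(a) *There is a polynomial $P$ of degree at most $k$, not depending on $i$, with $|h^{(i)}-P^{(i)}|\le b^{\beta-i}$ on $J$. For every interval $J'\subset J$ with $|J'|\ge b/2$,*
$$\sup_J|h^{(i)}|\le Cb^{-i}\bigl(b^{-1/2}\|h\|_{L_2(J')}+b^\beta\bigr).$$

(b) *If $\int_Jh^2\le E\le b^{2\beta+1}$, then $\sup_J|h^{(i)}|\le CE^{(\beta-i)/(2\beta+1)}$.*

(c) *Let $\int_Jh^2\le\eta b^{2\beta+1}$ with $\eta\le1$, and let $a$ be the cutoff on $J$. Then $ah$, continued by zero to the left, and $(1-a)h$, continued by zero to the right, have Hölder constant at most $1+C\eta^{\gamma/(2\beta+1)}$.*

(d) *Let $g_1,\dots,g_m\in\mathcal F(I)$ have supports at mutual distances $d_{jl}>0$. If $\sup|g_j^{(k)}|+\sup|g_l^{(k)}|\le d_{jl}^\gamma$ for $j\ne l$, then $\sum_jg_j\in\mathcal F(I)$.*

PROOF. Part (a) follows from Taylor's formula and the equivalence of norms on polynomials of degree at most $k$. For (b), apply (a) to subintervals of length $E^{1/(2\beta+1)}$.

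For (c), scaling and symmetry reduce the claim to $J=[0,1]$ and the function $ah$. By (b), the derivatives of $h$ of order at most $k$ are bounded on $J$ by $\eta':=C\eta^{\gamma/(2\beta+1)}$. By Leibniz' rule, $(ah)^{(k)}-ah^{(k)}$ is supported in $[1/3,2/3]$, and its supremum and Lipschitz constant are $O(\eta')$. Hence its $\gamma$-Hölder constant is $O(\eta')$. For $0\le x<y$,
$$|a(y)h^{(k)}(y)-a(x)h^{(k)}(x)|\le|y-x|^\gamma+|a(y)-a(x)|\,|h^{(k)}(x)| .$$
The last term vanishes if $x>1$ and is at most $C\eta'|y-x|^\gamma$ otherwise. A point $x<0$ may be replaced by $0$.

In (d), the hypothesis covers two points that lie in different supports. For all other pairs of points at most one summand contributes. □

We record a consequence. Let $s\ge1$ range over a bounded set, and suppose that $w-w'$ is a primitive of $h\in\mathcal F[t,t+s]$. Put $x:=x(w;t,s)$, $x':=x(w';t,s)$ and $e:=\int_t^{t+s}h^2$. Since $x-x'$ is the sequence of Legendre coefficients of $h$, Lemma 3.1(a) and Pythagoras' theorem give
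$$e\le2|x|_k^2+2|x'|_k^2+C_1,\qquad\sup_{[t,t+s]}h^2\le C_1(e+1)\tag{6}$$
with a constant $C_1\ge1$. Given $\varepsilon\in(0,1)$, put $K':=\lfloor\varepsilon K/(8C_1)\rfloor$. There is a $K_0$ such that for all $K\ge K_0$,
$$(1-\varepsilon)\int_t^{t+s}h^21\{h^2>K\}\le2(|x|_k^2-K')^++2(|x'|_k^2-K')^+.\tag{7}$$
Indeed, if the left side is positive, then $e\ge K/C_1-1$. For large $K$ this implies $4K'+C_1\le\varepsilon e$, and (7) follows from the first inequality in (6).

PROOF OF PROPOSITION 2.1. (a) For $u=0$, finiteness follows from (6) on $[0,1]$, because $x$ and $x'$ are standard Gaussian. In general, the entropy inequality $\mathbb E\Phi(B)\le\mathcal K(B)+\log\mathbb Ee^{\Phi(W)}$ gives
$$\tfrac14\,\mathbb E\sum_{0\le l<\lfloor s\rfloor}|x(B;l,1)|_k^2\le\mathcal K(B)+Cs .$$
With (6) and stationarity we obtain $\mathbb Eh(0)^2\le C(1+u)$.

For positivity, take a smooth $\psi$ supported in $(0,1)$ with $\int\psi^2=1$, a two-sided Brownian motion $B$, and $Z_l:=\int\psi(t-l)\,dB(t)$ for $l\in\mathbb Z$. The process $h:=2\sum_lZ_l1\{|Z_l|\le c\}\psi(\cdot-l)$ has paths in $\mathcal F(\mathbb R)$ if $c$ is small. Subtracting $\int h$ from $B$ reverses the signs of the small $Z_l$, which preserves Wiener measure. An independent uniform time shift in $[0,1]$ makes $h$ stationary.

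(b) A constant $b$ is $b^2/8$-admissible, for every $s$, through the pair $W(t)\pm bt/2$. With probability $\eta$, replace a $u'$-admissible $h$ by the constant $(8(u-u')/\eta)^{1/2}$. The mixture is $u$-admissible by convexity of $\mathcal K$, and its second moment is $(1-\eta)\mathbb Eh(0)^2+8(u-u')$. Let $\eta\downarrow0$.

(c) Positivity is clear. Finiteness follows from Lemma 3.1(b) and $\int|h|^p\le\sup|h|^{p-2}\int h^2$. The scaling $h\mapsto b^\beta h(\cdot/b)$ shows that $\omega_p(T,E)=E^q\omega_p(TE^{-1/(2\beta+1)},1)$. So let $E=1$ and $T\to\infty$. Clearly $\liminf\omega_p(T,1)\ge\omega_p^+$.

Conversely, let $h\in\mathcal F[0,T]$ have energy at most one. Some unit interval $J$ carries energy at most $1/\lfloor T\rfloor$, so $\sup_J|h|=o(1)$. Let $a$ be the cutoff on $J$. The energies $E_1,E_2$ of $(1-a)h$ and $ah$ satisfy $E_1+E_2\le1$. By Lemma 3.1(c), after reflecting $ah$, their $L_p$-norms are at most $(1+o(1))\omega_p^+E_i^q$. Off $J$, the function $h$ coincides with one of the two. This settles $p=\infty$. For finite $p$ use $E_1^\kappa+E_2^\kappa\le1$. □

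We turn to the upper bound. For each $n$ choose arbitrary data $V$, functions $f,g\in\mathcal C_n^*(V)$ and an interval as in the definition of $\Delta$. After the substitution (4) we have an interval $I\subset[0,M]$ of length $T$, a difference $h\in\mathcal F(I)$, and two residual paths $w,w'$ with $w-w'=\int_0^\cdot h$. It suffices to show that $\|h\|_{p,I}\le(1+o(1))r_n$ for every such sequence of choices. Put
$$z:=H^{1/(2\beta+1)},\qquad G:=z^{2\beta}.$$
Both are $o(H)$, and $T\ge cz$ by assumption.

Choose $s_n\in[1,2)$ such that $M/s_n$ is a power of two, and let $s=2^ls_n$ with a fixed integer $l\ge0$. For an interval $J\subset[0,M]$ with $|J|\ge4s$, let $[is,(i+N+1)s]$ be the largest interval in $J$ with endpoints in $s\mathbb Z$, and put $J^*:=[is,(i+N)s]$. Every summand of $S$ is at most $c_*(\alpha)$, and $x(\cdot)$ is invariant under Brownian scaling. Hence
$$\frac1s\int_{J^*}\phi_{\nu K}(x(w;t,s))\,dt\le N\Lambda_{\nu K}+H+2\log\bigl(|J|(K+1)H\bigr)+C_{\nu,\alpha},\tag{8}$$
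and likewise for $w'$. The summand $H$ may be omitted if $J$ contains $0$ or $M$.

**LEMMA 3.2.** (a) *$\sup_Ih^2\le CG$ for large $n$.*

(b) *For every $\varepsilon>0$ there are $C,c$ such that, for large $n$, all $0\le K\le H$ and all intervals $J\subset I$ with $|J|\ge16$,*
$$\int_Jh^21\{h^2>K\}\le(8+\varepsilon)(H+2\log|J|)+C|J|e^{-cK}.$$
*In particular, the energy on intervals of length $o(H)$ is at most $(8+o(1))H$.*

(c) *If $J\subset I$ has length $O(z)$ and contains $0$ or $M$, then $\int_Jh^2=o(H)$.*

PROOF. Take $s=s_n$, a rational $\varepsilon\in(0,1)$, and the index $\nu$ of $(0,k,1-\varepsilon)$. Then
$$\Lambda_{\nu K'}\le\mathbb E\bigl[e^{(1-\varepsilon)|\xi|_k^2/2};\ |\xi|_k^2>K'\bigr]\le Ce^{-cK}.$$
Let $J^\circ$ be $J$ shortened by $4$ at each end. Every $y\in J^\circ$ satisfies $[y-s,y]\subset J^*$. Integrating (7) over $t\in J^*$ and applying (8) to $w$ and $w'$ therefore gives
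$$\int_{J^\circ}h^21\{h^2>K\}\le\frac8{(1-\varepsilon)^2}\bigl(H+2\log|J|+C\log H\bigr)+C|J|e^{-cK}\tag{9}$$
for $K_0\le K\le H$. For $K<K_0$ the left side increases by at most $K_0|J|$, so (9) remains true with a larger $C$.

Cover $I$ by subintervals $J$ of length $cz$. By (9) with $K=0$, the energy on $J^\circ$ is $O(H)$. Lemma 3.1(a) yields $\sup_Jh^2\le C(H/z+z^{2\beta})$, which is (a). Consequently the energy on any $J\setminus J^\circ$ is $O(G)=o(H)$, and (b) follows because $\varepsilon$ is arbitrary. In (c) we may assume $|J|\ge16$. The summand $H$ is then absent from (9), so the energy is $O(\log H+z+G)$. □

**LEMMA 3.3.** *Suppose that $H/T\to u<\infty$, and let $\tau_n$ be uniformly distributed on $I$. Every subsequence has a further subsequence along which*
$$h(\tau_n)\to_{\mathcal L}h_\infty(0),\qquad\mathbb Eh(\tau_n)^2\to\mathbb Eh_\infty(0)^2+d_0,$$
*where $0\le d_0\le8u$ and $h_\infty$ is $(u-d_0/8)$-admissible.*

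PROOF. We pass to subsequences without further mention. Lemma 3.2(b) gives $\mathbb Eh(\tau_n)^2=O(1)$. Extend $h|_I$ continuously to $\mathbb R$ and consider the process $h(\tau_n+\cdot)$. For fixed $b$, the event $\tau_n+[-b,b]\subset I$ has probability tending to one, and on this event the energy on $[-b,b]$ has bounded expectation. By Lemma 3.1(a) and the Arzelà–Ascoli theorem, the processes are tight in $C(\mathbb R)$, and a limit $h_\infty$ has paths in $\mathcal F(\mathbb R)$. It is stationary, because the total variation distance between the laws of $\tau_n$ and $\tau_n+t$ tends to zero.

We may assume that
$$d_0:=\lim_{K\to\infty}\lim_n\mathbb Eh(\tau_n)^21\{h(\tau_n)^2>K\}$$
exists, with $K$ running through the nonnegative integers. The second moments then converge as stated. We may also assume that $s_n\to s_\infty$.

Fix $l\ge0$ and put $s:=2^ls_\infty$. Let $X_n:=x(w;\tau_n,2^ls_n)$ if $\tau_n\in I^*$, and $X_n:=0$ otherwise. Define $X_n'$ from $w'$ in the same way. By (8) with $J=I$,
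$$\limsup_n\mathbb E\phi_{\nu K}(X_n)\le\Lambda_{\nu K}+us\qquad\text{for all }\nu,K.\tag{10}$$
The choice $v=0$, $\lambda=1/2$, $K=0$ shows that every coordinate is tight. So we may assume that $(h(\tau_n+\cdot),X_n,X_n')$ converges in law to $(h_\infty,X,X')$. Then $X-X'$ is the sequence of Legendre coefficients of $h_\infty$ on $[0,s]$.

We may further assume that $d_1:=\lim_K\lim_n\mathbb E(|X_n|_k^2-K)^+$ and its analogue $d_1'$ exist. Take expectations in (7) at $t=\tau_n$ on the event $\tau_n\in I^*$. The ends of $I$ cause an error $O(G/T)=o(1)$. Letting $n\to\infty$, $K\to\infty$ and $\varepsilon\downarrow0$, we get
$$sd_0\le2(d_1+d_1').\tag{11}$$

Now apply (10) with $m=k$, and let first $K\to\infty$ and then $\lambda\uparrow1$. This gives
$$\mathbb Ev(X)-\log\mathbb Ee^{v(\xi)}\le us-d_1/2$$
for all truncated rational polynomials $v$. By bounded pointwise approximation, the inequality extends to bounded continuous functions of finitely many coordinates, and then to all bounded continuous functions. By the Donsker–Varadhan formula [Dupuis and Ellis (1997), Lemma 1.4.3], the supremum of the left side over these functions is the divergence of $\mathcal L(X)$ from $\mathcal L(\xi)$. The same argument applies to $X'$.

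The series $\Gamma(x)(t):=\sum_mx_m\int_0^ts^{-1/2}e_m(y/s)\,dy$ converges uniformly on $[0,s]$ almost surely for $x=\xi$, and its sum is a Brownian motion [Itô and Nisio (1968)]. By absolute continuity, $B:=\Gamma(X)$ and $B':=\Gamma(X')$ are well defined, and $B-B'=\int_0^\cdot h_\infty$. Measurable maps do not increase the divergence, so (11) yields
$$\mathcal K(B)+\mathcal K(B')\le2us-(d_1+d_1')/2\le2(u-d_0/8)s .$$
Since $l$ was arbitrary, the lemma follows. □

PROOF OF THEOREM 1.1(a). Arguing along subsequences, we may assume that $T/z$, $T/H$ and, for finite $p$, $T/H^\kappa$ converge in $[0,\infty]$. We may also assume the convergences of Lemma 3.3 whenever it applies.

*Case 1: $p\le2$.* If $u=\infty$, Lemma 3.2(b) gives $\|h\|_{p,I}^2\le\|h\|_{2,I}^2\le(8+o(1))H/T$. Let $u<\infty$. For $p<2$, uniform integrability gives $\|h\|_{p,I}^p\to\mathbb E|h_\infty(0)|^p\le\theta_p(u)$. For $p=2$, the limit is at most $\theta_2(u-d_0/8)+d_0\le\theta_2(u)$, by Proposition 2.1(b).

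*Case 2: $2<p\le\infty$ and $T=O(z)$.* The energy on $I$ is at most $(8+o(1))H$. The claim follows because $\omega_p(T,b^2E)\le b\,\omega_p(T,E)$ for $b\ge1$.

In the remaining cases $p>2$ and $T/z\to\infty$, so $\omega_p(T,8H)\sim\omega_p^+(8H)^q$. Fix $\varepsilon>0$, and split $I$ into intervals $J_i$ with lengths in $[Az,2Az]$, where $A\ge1$ is a constant. Their energies satisfy $\max_iE_i\le(8+o(1))H$. If $A$ is large enough, Proposition 2.1(c) gives
$$\|h\|_{L_p(J_i)}\le(1+\varepsilon)\,\omega_p^+E_i^q\qquad\text{for all }i.\tag{12}$$

*Case 3: $p=\infty$.* If $\limsup\ell_n<1$, then (12) proves the claim. Let $I=[0,M]$. Within distance $Az$ of an endpoint, Lemmas 3.2(c) and 3.1(b) give $|h|=o(H^q)$. For any other $t$, the energy on $[t-Az,t+Az]$ is at most $(8+o(1))H$. Cut $h$ off on both halves of this interval, keeping its value at $t$. For large $A$, Lemma 3.1(c) shows that the result has Hölder constant at most $1+\varepsilon$ on $\mathbb R$. Hence $|h(t)|\le(1+\varepsilon+o(1))\,\omega^\circ(8H)^q$.

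*Case 4: $2<p<\infty$.* For fixed $K\ge1$,
$$\int_I|h|^p1\{h^2\le K\}\le\theta_p(0)T+o(T+H^\kappa).\tag{13}$$
This follows from Lemma 3.3 if $H/T\to0$. Otherwise $T=O(H)=o(H^\kappa)$, and (13) is trivial.

Let $K\le K_1\le H$. Apply Lemma 3.2(b) with $J=I$ at the levels $2^jK<K_1$, and use $\log T\le H$. This gives
$$\int_I|h|^p1\{K<h^2\le K_1\}\le C\sum_{j\ge0:\,2^jK<K_1}(2^{j+1}K)^{p/2-1}\bigl(H+Te^{-c2^jK}\bigr)\le C'\bigl(HK_1^{p/2-1}+Te^{-c'K}\bigr),\tag{14}$$
with constants independent of $K$ and $K_1$. Note that $HG^{p/2-1}=H^\kappa$. If $T/H^\kappa\to\infty$, take $K_1=CG$ as in Lemma 3.2(a), add (13) and (14), and let $K\to\infty$ after $n\to\infty$. This proves the claim.

Now let $T=O(H^\kappa)$. Fix $\eta\in(0,1)$, and call $J_i$ *heavy* if $E_i>\eta H$. With $K_2:=(\log H)^2$, Lemma 3.2(b) gives $\int_Ih^21\{h^2>K_2\}\le(8+o(1))H$. The set $\{h^2\le K_2\}$ contributes at most $2AzK_2=o(H)$ to each $E_i$, which is a vanishing fraction if $J_i$ is heavy. Hence the heavy intervals have total energy at most $(8+o(1))H$. By (12) and $\kappa>1$, their contribution to $\int_I|h|^p$ is at most
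$$(1+\varepsilon+o(1))^p(\omega_p^+)^p(8H)^\kappa .$$
On the other intervals, Lemma 3.1(b) gives $h^2\le K_1:=C\eta^{2\beta/(2\beta+1)}G$. Together with (13) and (14),
$$\int_I|h|^p\le\bigl(\theta_p(0)+Ce^{-cK}\bigr)T+\bigl((1+\varepsilon)^p(\omega_p^+)^p+C\eta^{\kappa-1}\bigr)(8H)^\kappa+o(T+H^\kappa).$$
Let $K\to\infty$, $\eta\downarrow0$ and $\varepsilon\downarrow0$. □

For the lower bound we stay in the units (4). The observation is $Y=\int_0^\cdot f+W$ on $[0,M]$, and $\Delta(Y)$ denotes the Hölder diameter, with parameters $(\beta,1,p,T)$, of a given $(1-\alpha)$-confidence set $\mathcal C(Y)$. The set $\{\Delta>r\}$ is a projection of a Borel set and hence universally measurable. A *pair with difference $g$* is a pair of continuous processes with $B-B'=\int_0^\cdot g$. The first lemma is a coupling version of the two-point argument in Low (1997).

**LEMMA 3.4.** *Let $(B,B')$ be a pair on $[0,M]$ whose two laws are within total variation distance $\eta$ of Wiener measure. Suppose that its difference $g$ takes values in $C^1[0,M]+\mathcal V$, where $\mathcal V\subset L_2$ is a fixed finite-dimensional space. Suppose also that, with probability at least $1-\eta$, some interval $I$ of length $T$ satisfies $g\in\mathcal F(I)$ and $\|g\|_{p,I}>r$. Then*
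$$\sup_f\mathbb P_f\{\Delta(Y)>r\}\ge1-2\alpha-4\eta .$$

PROOF. Let $U$ be the sum of a Brownian motion, a standard normal constant and a standard Gaussian element of $\mathcal V$, independent of each other and of $(B,B')$. The Cameron–Martin space of $U$ contains $C^1[0,M]+\mathcal V$. Put $f:=bU$ and
$$Y:=\int_0^\cdot f+B=\int_0^\cdot(f+g)+B'.$$
For each fixed value of $g$, the total variation distance between the laws of $bU+g$ and $bU$ tends to zero as $b\to\infty$. By dominated convergence, the same holds for $(f+g,B')$ and $(f,B')$. Consequently
$$\mathbb P\{f\notin\mathcal C(Y)\}\le\alpha+\eta,\qquad\mathbb P\{f+g\notin\mathcal C(Y)\}\le\alpha+\eta+o(1).$$
Thus $\Delta(Y)>r$ with probability at least $1-2\alpha-3\eta-o(1)$. Replacing $B$ by $W$ changes this probability by at most $\eta$ and turns it into an average of $\mathbb P_f\{\Delta(Y)>r\}$. □

The next device is standard in minimax testing; see Ingster (1993). Suppose that a pair $(B,B')$ is given on $[0,T']$ and that $[0,M]$ contains $m_n$ nonoverlapping windows of length $T'$. To *plant* the pair, use its increments on one window chosen uniformly at random. Elsewhere, give both processes the increments of one independent Brownian motion.

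**LEMMA 3.5.** *Let $B,B'$ have densities $\zeta,\zeta'$ with respect to Wiener measure. Suppose that $\log m_n\sim H$ and that, for some fixed $\delta>0$, both $\log\zeta(B)$ and $\log\zeta'(B')$ are at most $(1-\delta)H$ with probability tending to one. Then the total variation distances of the two planted laws from Wiener measure tend to zero.*

PROOF. Under Wiener measure the first planted density is $m_n^{-1}\sum_i\zeta(W_i)$ with independent Brownian motions $W_i$. Truncating $\zeta$ at $e^{(1-\delta)H}$ and bounding the variance of the truncated average gives
$$\mathbb E\Bigl|m_n^{-1}\sum_i\zeta(W_i)-1\Bigr|\le2\,\mathbb P\{\log\zeta(B)>(1-\delta)H\}+\bigl(e^{(1-\delta)H}/m_n\bigr)^{1/2}\to0 .$$
The second density is treated in the same way. □

It remains to cut an admissible process into blocks that can be joined. This must not increase the divergence at all, since the blocks will be repeated many times.

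**LEMMA 3.6.** *Let $h$ be $u$-admissible with $\mathbb E|h(0)|^p<\infty$, where $u$ and $p$ are finite, and let $\varepsilon>0$. There are $s>0$ and a pair $(B,B')$ on $[0,s]$ with $\mathcal K(B),\mathcal K(B')\le us$ whose difference $g$ has the following properties.*

(i) *It is smooth and supported in $(0,s)$, and $g$ and $g^{(k)}$ are bounded by a nonrandom constant.*

(ii) *Every finite concatenation of realizations of $g$, continued by zero, lies in $\mathcal F(\mathbb R)$.*

(iii) *$s^{-1}\mathbb E\int_0^s|g|^p\ge\mathbb E|h(0)|^p-\varepsilon$.*

PROOF. Fix $\delta\in(0,1/2)$, and take a large $s$ and a pair as in the definition of admissibility. Interchange the two processes with probability $1/2$. The new pair is exchangeable with difference $\pm h$, and both divergences are at most $us$ by convexity.

The event $\Omega_s:=\{\int_0^sh^2>s^{1+\beta}\}$ is symmetric in the two processes. By Proposition 2.1(a), its probability is at most $s^{-\beta}\theta_2(u)\to0$. On $\Omega_s$, replace the second process by the first. Exchangeability shows that its law is unchanged. Call the resulting pair $(B_0,B_0')$. Its difference $g_0=\pm h1_{\Omega_s^c}$ has energy at most $s^{1+\beta}$.

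Let $a:=a_1(1-a_2)$, where $a_1,a_2$ are the cutoffs on $[0,\delta s]$ and $[(1-\delta)s,s]$. For large $s$, two applications of Lemma 3.1(c) give $(1-\delta)ag_0\in\mathcal F(\mathbb R)$. This function is supported in $[\delta s/3,s-\delta s/3]$. By Lemma 3.1(b) it is bounded by a nonrandom constant, and its $k$th derivative is $o(s^\gamma)$ uniformly. Let $\varphi$ be a smooth probability density supported in $[-b,b]$ with $b\le1$, and define
$$g:=Qg_0:=(1-\delta)\,\varphi*(ag_0).$$
Convolution preserves the preceding bounds. So (i) holds, and (ii) follows from Lemma 3.1(d) for large $s$. As $b\downarrow0$, the left side of (iii) converges to a limit that is at least
$$\frac{(1-\delta)^p}s\int_{\delta s}^{(1-\delta)s}\mathbb E\bigl[|h(t)|^p1_{\Omega_s^c}\bigr]\,dt .$$
The variables $h(t)$ are identically distributed, so this expression tends to $(1-\delta)^p(1-2\delta)\mathbb E|h(0)|^p$ as $s\to\infty$. Choosing $\delta$, $s$ and $b$ in this order gives (iii).

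Finally we realize $g$ as a difference by adding common noise. The operator $Q$ is a linear contraction of $L_2[0,s]$. With an independent Brownian motion $W$, put
$$\Psi(w)(t):=\int Q^*1_{[0,t]}\,dw+\int(\mathrm{Id}-QQ^*)^{1/2}1_{[0,t]}\,dW .$$
The first integrand is smooth, so the first integral is defined pathwise. For the second we take a continuous version. If $w$ is a Brownian motion independent of $W$, then $\Psi(w)$ is centered Gaussian with covariance $\min(t,t')$. Thus $\Psi$ is a Markov kernel that preserves Wiener measure, and it does not increase $\mathcal K$. The processes $B:=\Psi(B_0)$ and $B':=\Psi(B_0')$, formed with the same $W$, have difference $Qg_0=g$. □

PROOF OF THEOREM 1.1(b). We pass to subsequences as in part (a), fix a small $\varepsilon>0$, and use two kinds of pairs.

A *background* on an interval of length $T'\to\infty$ consists of $\lfloor T'/s\rfloor$ independent copies of the pair in Lemma 3.6, with common Brownian increments on the remainder. Its difference $g$ is smooth and lies in $\mathcal F$. If it is built from a $u'$-admissible $h$, the law of large numbers gives
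$$\int|g|^p\ge\bigl(\mathbb E|h(0)|^p-\varepsilon-o_p(1)\bigr)T',\qquad\log\zeta(B)\vee\log\zeta'(B')\le(u'+o_p(1))T'.$$
For $u'=0$ both processes are exactly Brownian motions.

A *bump* with a deterministic profile $\psi$ of energy at most $8H$ is the pair $W\pm\frac{1-\varepsilon}2\int_0^\cdot\psi$. Its difference is $(1-\varepsilon)\psi$. By the Cameron–Martin formula, both $\log\zeta(B)$ and $\log\zeta'(B')$ are at most $(1-\varepsilon)^2H+O_p(H^{1/2})$.

Below, "nearly extremal" means within a factor $1-\varepsilon$ of the relevant supremum. The following cases are exhaustive.

1. *$p\le2$ and $u=0$, or $2<p<\infty$ and $T/H^\kappa\to\infty$.* Here $r_n^p\to\theta_p(0)$. Use a background on $[0,T]$, built from a nearly extremal $0$-admissible process, and common Brownian increments elsewhere.

2. *$p\le2$ and $0<u<\infty$.* Take a nearly extremal $u$-admissible process and replace it by zero with probability $\varepsilon$. The result is $(1-\varepsilon)u$-admissible. Plant its background in one of $\lfloor M/T\rfloor$ windows of length $T$. Lemma 3.5 applies because $uT\sim H$.

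3. *$p\le2$ and $u=\infty$, or $2<p\le\infty$ and $T=O(z)$.* Plant a bump in one of $\lfloor M/T\rfloor$ windows of length $T$. Its profile is the constant $(8H/T)^{1/2}$ if $p\le2$, and is nearly extremal for $\omega_p(T,8H)$ if $p>2$. For finite $p>2$, the term $\theta_p(0)$ in (5) is negligible because $\omega_p(T,8H)^p/T\ge(8H/T)^{p/2}\to\infty$.

4. *$2<p<\infty$, $T/z\to\infty$ and $T=O(H^\kappa)$.* Fix a nearly extremal $\psi_0$ for $\omega_p^+$, and put $\psi:=b^\beta\psi_0(\cdot/b)$ with $b^{2\beta+1}=8H$. Then $\psi$ is supported in $[0,Cz]$, and $|\psi^{(k)}|\le Cz^\gamma$. Use this bump on $[0,\sqrt{Tz}]$ and an independent background as in case 1 on $[\sqrt{Tz},T]$. By Lemma 3.1(d), the difference lies in $\mathcal F[0,T]$ for large $n$. The two contributions to $\int|g|^p$ add, and only the bump contributes to the densities. Plant this pair in one of $\lfloor M/T\rfloor$ windows.

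5. *$p=\infty$, $T/z\to\infty$ and $\limsup\ell_n<1$.* Take $\psi$ as in case 4, now for $\omega_\infty^+$. Plant the bump in one of $\lfloor(M-T)/(Cz)\rfloor$ windows of length $Cz$ in $[0,M-T]$. Let $I$ begin at the left end of the chosen window.

6. *$p=\infty$ and $\ell_n\equiv1$.* Rescale a nearly extremal function for $\omega^\circ$ in the same way, and translate it to have support in $[0,Cz]$. Plant the bump in one of $\lfloor M/(Cz)\rfloor$ windows, and let $I=[0,M]$.

In case 1 we take $I=[0,T]$, and in cases 2–4 we take $I$ to be the chosen window. In cases 2–6 the window length is bounded by a power of $H$, so $\log m_n\sim H$, and Lemma 3.5 applies. In every case we obtain a pair whose laws approach Wiener measure in total variation. With probability tending to one, its difference satisfies $g\in\mathcal F(I)$ and $\|g\|_{p,I}>(1-C\varepsilon)r_n$, where $C$ does not depend on $\varepsilon$. Now apply Lemma 3.4, with $\mathcal V$ spanned by the finitely many planted profiles. □

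**Some final remarks.** The factor $\log n$ cannot be removed from a bound valid for all data if one keeps the statistic $S_0$. Let $b:=\rho_n^{1/(2\beta+1)}$ and $f(t):=cb^\beta\sin(t/b)$ with a small constant $c$. The exponent in $S_0(n^{1/2}F)$ is at most $c^2\log(n)\min(1,2b/(t-s))$. Splitting the integral at $t-s=b\log^2n$ shows that $S_0(n^{1/2}F)\to S_0(0)$, which is below the critical value. So for $V=0$ and large $n$, both $f$ and $-f$ are accepted, and the Hölder diameter on $[0,1]$ is of order $\rho_n^{\beta/(2\beta+1)}$ for every $p$.

Unlike $S_0$, the statistic $S$ contains nonconvex summands, and we make no claim about its computation. Keeping only the summands with $v=0$ gives a convex statistic for which Lemma 3.2 still holds. The resulting convex confidence set satisfies Theorem 1.1(a) for $p=\infty$, and up to a constant factor for $p<\infty$. The functions $v$ are needed only to reach the constants $\theta_p(u)$, for which we have no closed form.

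Theorem 1.1(b) uses coverage for all integrable signals and, for short intervals, uniformity in the position of $I$. It does not address procedures that are valid on a single Hölder ball only, or that are designed for one prescribed short interval.
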